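# Private decisions from a secret fair threshold: a phase transition at ε = log 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Yu (2026) calibrate a fair classifier by shifting the empirical disparity curve by one noise variable and releasing the point where it meets the tolerance. We observe that this point is not differentially private. We then ask whether the *decisions* can be private when the threshold is kept secret and each individual learns only their own outcome. For $n$ individuals with arbitrary scores and a budget $\epsilon\le1$, the minimax sum of fairness violation and excess risk over order-preserving procedures is of order $1\wedge\{n(\epsilon-\log 2)_+\}^{-1}$. Fair calibration is therefore impossible for $\epsilon\le\log 2$, and costs $O(1/n)$ under pure privacy for every larger budget. With $K$ labels the transition moves to $\log K$. Finally, for every family of decision rules and insertion neighbours, we show that the $\lceil e^\epsilon\rceil$-ary Littlestone dimension and the Natarajan dimension determine the minimax regret up to a logarithmic factor, whenever $e^\epsilon$ is not an integer. In particular, every finite critical budget is the logarithm of an integer.

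## 1 Introduction

Decisions on admission, hiring and lending are often required both to treat groups fairly and to protect the applicants' data. Under a bound on demographic disparity, the optimal classifier compares a score with a threshold (Zeng et al., 2024), and this threshold can be calibrated without distributional assumptions (Hou and Zhang, 2024). Such a rule preserves order: within a group, nobody is rejected while someone with a lower score is accepted (see Lipton et al., 2018).

Thresholds are difficult objects for differential privacy (DP; Dwork et al., 2006). The sample size needed to release an accurate one grows with the number of possible scores, and is infinite for real-valued scores (Bun et al., 2015; Cohen et al., 2023). More generally, a binary class is privately learnable exactly when its Littlestone dimension is finite (Alon et al., 2019; Bun et al., 2020). The value of a constant budget $\epsilon$ plays no part in these statements, because subsampling lowers it at a constant cost.

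Private fair classifiers have been studied by Ghoukasian and Asoodeh (2024) and Say et al. (2025), among others. Xue and Yu (2026) give a federated method and, for a single server, a simple alternative called CDP-Fair. It adds one Gaussian variable to the whole empirical disparity curve and outputs the crossing point, and its disparity guarantee is distribution-free. Its privacy proof, however, checks the DP inequality only on half-lines, and Proposition 1 below shows that the inequality fails on other events. A similar failure is known for sparse vector methods that perturb only the threshold (Lyu et al., 2017).

Whether the threshold lies in a half-line is the same as whether one individual is accepted. The calibration step also uses no labels, so it can be run on the applicants themselves. This suggests our question.

> *If the threshold is never published, can the decisions it produces be private, without any assumption on the scores?*

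The appropriate notion is joint differential privacy (JDP; Kearns et al., 2014). The usual route to JDP is to publish private prices (Hsu et al., 2014), which meets the impossibility above. Private prediction (Dwork and Feldman, 2018; Naor et al., 2023; Sanyal, 2026) also hides the model, but does not require all answers to come from one rule in the class.

The closest earlier idea is the relabelling step of Beimel et al. (2015). They run the exponential mechanism (McSherry and Talwar, 2007) over the labellings of a sample, and use the fact that a labelling extends to a new point in at most two ways. It is implicit in their analysis that *some* constant budget suffices for binary classes of finite VC dimension. To our knowledge, it has not been asked whether such a constant is necessary, or what its value is.

### 1.1 List of contributions

- We determine the minimax rate for fair, order-preserving and jointly private decisions, with no logarithmic gap (Theorem 2). The critical budget is $\log2$, and the effective sample size above it is $n(\epsilon-\log 2)$. The optimal algorithm, JDP-Fair, needs one sort and one random draw.
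- For $K$ labels with prescribed proportions, we show that the critical budget is $\log K$ (Theorem 3). Above it, one can perturb the quotas and solve the assignment problem exactly.
- For an arbitrary family of rules and insertion neighbours, we give upper and lower bounds that match up to one logarithmic factor (Theorem 4). The governing dimension changes each time $e^\epsilon$ passes an integer, which identifies the critical budget of every family (Corollary 5).

**Notation.** Write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$, with $1/0=\infty$. Logarithms are natural. The vector $c_{-i}$ is $c$ without its $i$-th entry, and $e_y$ is the $y$-th standard basis vector. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is given in each statement.

## 2 Problem formulation

We define the privacy constraint in Section 2.1, the fair decision problem in Section 2.2 and its general form in Section 2.3.

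### 2.1 Setup and joint differential privacy

A cohort $D$ has $n$ slots, each holding the record of one individual. A procedure $Q$ returns a random vector $c$ with one decision for each individual.

Two cohorts are *$i$-neighbours* if they agree outside slot $i$. Unless stated otherwise, all slots are occupied, so that neighbours differ by a *replacement*, as in Xue and Yu (2026). For *insertion* neighbours, slots may be empty, and slot $i$ is empty in exactly one of the two cohorts.

**Definition 1** (Joint differential privacy)**.** A procedure $Q$ is $(\epsilon,\delta)$-JDP if, for every $i$, all $i$-neighbours $D,D'$ and every set $E$,
$$Q(c_{-i}\in E\mid D)\le e^\epsilon Q(c_{-i}\in E\mid D')+\delta .$$
We write $\epsilon$-JDP when $\delta=0$.

Each record is thus protected even if all other individuals pool their decisions.

### 2.2 Fairness-aware decisions

Let $\widetilde\eta_a$ and $\widetilde\pi_a$, with values in $[0,1]$, estimate the regression function and the probability of group $a\in\{0,1\}$. They are trained on separate data, by any private method, and we treat them as fixed. An individual with features $X_i$ and group $A_i$ has the record $(Z_i,A_i)$, where
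$$Z_i=2(2A_i-1)\,\widetilde\pi_{A_i}\{\widetilde\eta_{A_i}(X_i)-1/2\}\in[-1,1].$$
The classifiers of Xue and Yu (2026) are $h_\tau(z,1)=\mathbb 1\{z\ge\tau\}$ and $h_\tau(z,0)=\mathbb 1\{z\le\tau\}$.

Let $n_a$ be the size of group $a$, and let $m=n_0\wedge n_1$. For $c\in[0,1]^n$, the demographic disparity and, up to an additive constant, the plug-in misclassification risk are
$$\widehat{\mathrm{DD}}(c)=\sum_{i}\frac{(2A_i-1)c_i}{n_{A_i}},\qquad \widehat R(c)=-\sum_i\frac{(2A_i-1)Z_ic_i}{n_{A_i}}.$$
We write $\widehat{\mathrm{DD}}(h_\tau)$ for the disparity of the decisions made by $h_\tau$. Let $\widehat R^*_\alpha$ be the minimum of $\widehat R$ over $c\in[0,1]^n$ with $|\widehat{\mathrm{DD}}(c)|\le\alpha$. Our loss is
$$\mathrm{Loss}_D(c)=\big(|\widehat{\mathrm{DD}}(c)|-\alpha\big)_++\big(\widehat R(c)-\widehat R^*_\alpha\big)_+ .$$

**Definition 2** (Order preservation)**.** A procedure is order-preserving if its output $c\in\{0,1\}^n$ satisfies $c_i\ge c_j$ whenever $A_i=A_j=a$ and $(2a-1)Z_i>(2a-1)Z_j$.

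This covers every rule $h_\tau$, as well as rules with a separate threshold for each group. For a constant $C_\pi\in(0,1/3]$, define
$$\mathcal E_n(\epsilon,\delta)=\inf_Q\ \sup_{D:\,m\ge C_\pi n}\mathbb E\,\mathrm{Loss}_D(c),$$
where $Q$ ranges over order-preserving $(\epsilon,\delta)$-JDP procedures. Privacy is required on all cohorts, and protects both $Z_i$ and $A_i$.

### 2.3 General families of rules

Let $\mathcal H\subseteq[K]^{\mathcal X}$ contain at least two rules. A record is now a pair $(x,\ell)$, with $x\in\mathcal X$ and a cost function $\ell:[K]\to[0,1]$. A decision vector is *consistent* if $c_i=h(x_i)$ on all occupied slots for a single $h\in\mathcal H$. The minimax regret is
$$\mathcal R_n(\mathcal H,\epsilon)=\inf_Q\sup_D\frac1n\Big\{\mathbb E\sum_i\ell_i(c_i)-\min_{h\in\mathcal H}\sum_i\ell_i(h(x_i))\Big\},$$
where $Q$ ranges over procedures that have consistent output and are $\epsilon$-JDP for insertion neighbours.

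Two dimensions will appear. The *Natarajan dimension* $v$ is the largest number of points $x_j$, each with two labels $y_j^0\ne y_j^1$, on which $\mathcal H$ realises every choice of one label per point. For $K=2$ it is the VC dimension.

**Definition 3** ($k$-ary Littlestone dimension; Moran et al., 2023)**.** Consider a complete $k$-ary tree in which each internal node carries a point of $\mathcal X$, and its outgoing edges carry $k$ distinct labels. A non-empty $V\subseteq\mathcal H$ *shatters* the tree if the point–label pairs on each branch are realised by some $h\in V$. Let $L_k(V)$ be the supremum of the depths of shattered trees, and let $L_k=L_k(\mathcal H)$.

The sequence $L_k$ is non-increasing, with $L_1=\infty$ and $L_k=0$ for $k>K$.

## 3 Jointly private fair decisions under demographic disparity

Step S2 of CDP-Fair draws $W\sim N(0,\sigma^2)$, with $\sigma=\sqrt{8\log(1.25/\delta)}/(m\epsilon)$, and releases
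$$\widetilde\tau=\arg\min\{|\tau|:|\widehat{\mathrm{DD}}(h_\tau)+W|\le\alpha\}.$$
A step function crosses a level at one of its jumps, so $\widetilde\tau$ can reveal a score exactly.

**Proposition 1.** *Let $n$ be even and $\alpha\in[1/n,1)$. If the release of $\widetilde\tau$ is $(\epsilon',\delta')$-DP for some finite $\epsilon'$, then*
$$\delta'\ge\mathbb P\Big\{0\le N(0,1)\le \epsilon\big/\sqrt{8\log(1.25/\delta)}\Big\}.$$

For $\epsilon=1$ and $\delta=2500^{-2}$, one of the settings of Xue and Yu (2026), the right-hand side is about $0.035$.

We therefore randomise the *rank* of the threshold and keep its value secret. Sort the individuals by $Z_i$, breaking ties by slot index. For $r\in\{0,\dots,n\}$, the *cut* $c^{(r)}$ places the threshold after the first $r$ individuals. Among these it accepts exactly the members of group 0, and among the rest it accepts exactly the members of group 1.

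Let $t(D)$ be the projection of $\widehat{\mathrm{DD}}(h_0)$ onto $[-\alpha,\alpha]$, and put
$$\Phi_D(c)=m\,|\widehat{\mathrm{DD}}(c)-t(D)|,\tag{1}$$
with $\Phi_D=0$ if $m=0$.

> **Algorithm 1** (JDP-Fair)**.** *Input:* a cohort $D$, a tolerance $\alpha$ and a budget $\epsilon\ge\log2$.
>
> **S1.** Set $\lambda=\{(\epsilon\wedge1)-\log2-1/n\}_+/17$.
>
> **S2.** Draw $r\in\{0,\dots,n\}$ with probability proportional to $\exp\{-\lambda\Phi_D(c^{(r)})\}$.
>
> *Output:* the decision $c_i^{(r)}$, sent to individual $i$ only.

The other individuals learn only which gap between their own scores contains the threshold. One of these gaps contains individual $i$ and so holds two cuts, while every other gap holds one. This is the source of the constant $\log 2$.

### 3.1 Extensions: several labels and general families

With $K$ labels, the optimal rule under demographic parity acts within each group as a *price rule* (Denis et al., 2024). Given score vectors $x_i\in\mathbb R^K$, this means that
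$$c_i\in\arg\max_{y\in[K]}(x_{iy}-\tau_y)\quad\text{for all }i,\text{ with a common }\tau\in\mathbb R^K.\tag{2}$$
The prices are chosen so that the label proportions meet a target. We consider one group with a given target. Let $\mathcal Q_n$ be the set of non-negative integer $K$-vectors summing to $n$, and let $q(c)\in\mathcal Q_n$ be the label counts of $c$.

> **Algorithm 2** (JDP-Quota)**.** *Input:* scores $x_1,\dots,x_n$, a target $q^*\in\mathcal Q_n$ and a budget $\epsilon>\log K$.
>
> **S1.** With $\lambda=(\epsilon-\log K)/2$, draw $q\in\mathcal Q_n$ with probability $p(q)\propto e^{-\lambda\|q-q^*\|_1}$.
>
> **S2.** Maximise $\sum_ix_{i,c_i}$ subject to $q(c)=q$.
>
> *Output:* the lexicographically first maximiser.

For a general family, we weight each labelling by how far further individuals could subdivide it. For $V\subseteq\mathcal H$, let $V_{x,y}=\{h\in V:h(x)=y\}$ and
$$N_0(V)=\mathbb 1\{V\ne\emptyset\},\qquad N_{t+1}(V)=\max_{x\in\mathcal X}\sum_{y\in[K]}N_t(V_{x,y}).$$
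For $K=2$, this is the thicket shatter function of Bhaskar (2021). Call an objective $\Phi_D(c)$ *$\Delta$-stable* if deleting one individual, together with their decision, changes it by at most $\Delta$. The total cost $\sum_i\ell_i(c_i)$ is $1$-stable.

> **Algorithm 3** (JDP-General)**.** *Input:* a cohort $D$, a $\Delta$-stable objective $\Phi$ and a budget $\epsilon>0$ with $L_{\lceil e^\epsilon\rceil}<\infty$.
>
> **S1.** Set $b=\lceil e^\epsilon\rceil-1$, $\gamma=\sqrt{be^\epsilon}$, $\lambda=(\epsilon-\log b)/(4\Delta)$ and $w(V)=\sum_{t\ge0}\gamma^{-t}N_t(V)$.
>
> **S2.** For each consistent $c$, let $V(c)$ be the set of rules that produce it.
>
> *Output:* a consistent $c$, drawn with probability proportional to $w(V(c))\,e^{-\lambda\Phi_D(c)}$.

Algorithm 2 solves a transportation problem. We make no computational claim for Algorithm 3.

## 4 Theoretical properties

We treat the three algorithms in turn. All proofs are in the appendices.

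### 4.1 Privacy, fairness and excess risk control

**Theorem 2.** *The following holds, with constants depending only on $C_\pi$.*

1. *For every $\epsilon\ge\log2$ and $\alpha\ge0$, Algorithm 1 is order-preserving and $\epsilon$-JDP. On every cohort with $m\ge C_\pi n$,*
$$\mathbb E\,\mathrm{Loss}_D(c)\lesssim 1\wedge\frac{1}{n\{(\epsilon\wedge1)-\log2\}}.$$
2. *For $n\ge24$, $\alpha\in[0,1/2]$, $\epsilon\in(0,1]$ and $\delta\in[0,n^{-2}]$,*
$$\mathcal E_n(\epsilon,\delta)\asymp1\wedge\frac1{n(\epsilon-\log2)_+}.$$

The familiar privacy cost $(n\epsilon)^{-1}$ is thus attainable without assumptions on the scores, once $\log2$ has been deducted from the budget. No order-preserving procedure avoids the deduction. The range of $\delta$ includes the value used in the experiments of Xue and Yu (2026).

The lower bound uses only events about the decisions of *two* individuals, that is, events saying that the threshold lies in an interval. Protection against two colluding applicants therefore costs as much as protection against all of them. Subsampling cannot reduce the budget, since an individual left out of the subsample must still receive a decision that respects the order.

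**Remark 1.** Suppose that the cohort is an i.i.d. sample with continuous scores and group probabilities at least $2C_\pi$, and that $\epsilon\in(\log 2,1]$. The chosen cut is then induced by some $h_\tau$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the population disparity of this hidden rule is, in absolute value, at most
$$\alpha+O_{\mathrm p}\big[n^{-1/2}+\{n(\epsilon-\log2)\}^{-1}\big].$$
This is the disparity bound of CDP-Fair with $\epsilon-\log 2$ in place of $\epsilon$. The privacy guarantee covers the decisions on the cohort, and does not cover later uses of $\tau$.

### 4.2 Several labels

**Theorem 3.** *Let $K\ge2$.*

1. *If $\epsilon>\log K$, then Algorithm 2 is $\epsilon$-JDP, its output satisfies (2), and on every cohort*
$$\mathbb E\|q(c)-q^*\|_1\le\frac{4K\log(5K)}{\epsilon-\log K}.$$
2. *If $0<\epsilon<\log K$, there is a constant $C=C(K,\epsilon)>0$ with the following property. Let $K$ divide $n$ and let $q^*=(n/K,\dots,n/K)$. Every $\epsilon$-JDP procedure whose output satisfies (2) has, on some cohort,*
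$$\mathbb E\|q(c)-q^*\|_1\ge Cn-\sqrt{Kn}.$$

For example, at $\epsilon=1$ a group can be divided evenly between two labels, up to $O(1)$ individuals. With three labels, a constant fraction of the group is misallocated in the worst case.

### 4.3 The critical budget of a general family

**Theorem 4.** *Fix $K\ge2$ and $\epsilon>0$ with $e^\epsilon\notin\mathbb N$, and let $k=\lceil e^\epsilon\rceil$. For every family $\mathcal H$ and every $n\ge2$,*
$$1\wedge\frac{L_k+v}{n}\ \lesssim\ \mathcal R_n(\mathcal H,\epsilon)\ \lesssim\ 1\wedge\frac{L_k+v\log n}{n},$$
*with constants depending only on $(K,\epsilon)$. More generally, if $L_k<\infty$, Algorithm 3 is $\epsilon$-JDP for insertion neighbours, and it minimises any $\Delta$-stable objective over consistent vectors up to an expected error $\lesssim\Delta(L_k+v\log n)$.*

The dimensions $L_k$ were introduced for list prediction, where $k-1$ is the length of the list (Moran et al., 2023; Hanneke et al., 2025). In Theorem 4 each individual receives a single label, and it is the privacy budget that selects $k$.

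Define the *critical budget* as $\epsilon_c(\mathcal H)=\inf\{\epsilon>0:\mathcal R_n(\mathcal H,\epsilon)\to0\}$. Since $\mathcal R_n$ is non-increasing in $\epsilon$, Theorem 4 has the following immediate consequence.

**Corollary 5.** *If $v=\infty$, then $\epsilon_c(\mathcal H)=\infty$. Otherwise,*
$$\epsilon_c(\mathcal H)=\log\max\{k:L_k=\infty\}\in\{0,\log2,\dots,\log K\}.$$

**Remark 2.** Under $J$ linear fairness constraints, the Lagrangian binary rules have the form $\mathbb 1\{s(x)\ge\langle\tau,\phi(x)\rangle\}$, with $\tau\in\mathbb R^J$ and fixed functions $s,\phi$. This family has $v\le J$ (Wenocur and Dudley, 1981) and $L_3=0$. Its critical budget is therefore at most $\log2$, however many constraints are imposed.

**Remark 3.** A replacement is a deletion followed by an insertion, and an empty slot can be simulated by a fixed record with zero cost. The critical budget for replacement neighbours therefore lies between $\epsilon_c(\mathcal H)$ and $2\epsilon_c(\mathcal H)$. Theorems 2 and 3 concern replacement neighbours and have no such gap.

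## 5 Conclusion

The threshold of CDP-Fair cannot be published privately. The decisions of a secret fair threshold can be both private and accurate for arbitrary scores, and this is possible exactly when $\epsilon>\log2$. The same phenomenon occurs for general families of rules, with critical budgets that are logarithms of integers.

Some questions remain open. For general families, we have not settled the case of integer $e^\epsilon$, the factor of two in Remark 3, or the effect of $\delta>0$. Our lower bounds are worst-case and use closely packed scores, so they do not rule out small budgets under a margin condition. Finally, our algorithms use a trusted curator. It would be interesting to find the critical budget when the cohort is divided among a few servers that do not collude.

## Appendices

Proposition 1 is proved in Appendix A and Theorem 2 in Appendix B. Appendix C contains a lemma used for Theorems 3 and 4, which are proved in Appendices D and E. The classical results we use are stated in Appendix F.

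## A Proof of Proposition 1

Take $m=n/2$ individuals in each group, with distinct scores in $(0,1)$. Let $j=\lceil m(1-\alpha)\rceil$, and let the $j$-th smallest score, $z$, belong to group 0. Put $u=1-(j-1)/m$, so that $u-1/m\le\alpha<u$. Then $\widehat{\mathrm{DD}}(h_\tau)\ge u$ for all $\tau<z$, and $\widehat{\mathrm{DD}}(h_z)=u-1/m$.

Suppose that $W\in(\alpha-u,\alpha-u+1/m]$. Every $\tau<z$ is then infeasible, while $z$ is feasible because $1/m\le2\alpha$. Hence $\widetilde\tau=z$. The interval has length $1/m$ and contains $0$, so its probability is at least $\mathbb P(0\le W\le1/m)$, which is the stated bound.

Now replace the score $z$ by any other value. The curve becomes constant near $z>0$, so $\widetilde\tau=z$ has probability zero. The DP inequality for the event $\{\widetilde\tau=z\}$ gives the claim. ∎

## B Theoretical guarantee for Algorithm 1

### B.1 Privacy guarantee

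Every cut is order-preserving. Let $D,D'$ be $i$-neighbours, and let $D^-$ consist of their $n-1$ common records.

**Step 1: Stability.** We claim that $|\Phi_D(c)-\Phi_{D^-}(c_{-i})|\le4$. Let $m^-\in\{m-1,m\}$ be the smaller group size in $D^-$. If $m^-=0$, then $\Phi_{D^-}=0$ and $\Phi_D\le2$.

Otherwise, deleting individual $i$ changes the acceptance rate of their group by at most $1/n_{A_i}\le1/m$, both under $c$ and under $h_0$. Projection is $1$-Lipschitz, so $|\widehat{\mathrm{DD}}(c)-t(D)|$ changes by at most $2/m$. This quantity never exceeds $2$. Hence (1) changes by at most $m(2/m)+2(m-m^-)\le4$.

**Step 2: No cut is heavy.** For a cut $c$ of $D^-$, let $u(c)=e^{-\lambda\Phi_{D^-}(c)}$. Let $U=\sum_cu(c)$ and $\theta=\max_cu(c)/U$. There are $n$ such cuts, and $\Phi_{D^-}$ changes by at most $1$ between consecutive ones. Listing them by distance from the heaviest cut gives
$$\frac1\theta\ge\sum_{j=0}^{n-1}e^{-\lambda j}\ge\int_0^ne^{-\lambda s}\,\mathrm ds\ge\frac{n}{1+\lambda n}.\tag{3}$$
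Thus $\theta\le\lambda+1/n$.

**Step 3: The likelihood ratio.** Deleting individual $i$ maps the $n+1$ cuts of $D$ onto the $n$ cuts of $D^-$. One cut has two preimages, and the others have one. By Step 1, the total weight of the preimages of $c$ lies in $[e^{-4\lambda}u(c),2e^{4\lambda}u(c)]$, and the normalising constant lies in $[e^{-4\lambda}U,e^{4\lambda}(1+\theta)U]$. Therefore
$$\frac{e^{-8\lambda}}{1+\theta}\,\frac{u(c)}U\le Q(c_{-i}=c\mid D)\le2e^{8\lambda}\frac{u(c)}U .$$
The same bounds hold for $D'$. If $\lambda>0$, the ratio of the two probabilities is at most
$$2e^{16\lambda}(1+\theta)\le2e^{17\lambda+1/n}\le e^\epsilon.$$
If $\lambda=0$, each probability is $1/(n+1)$ or $2/(n+1)$, so the ratio is at most $2\le e^\epsilon$. ∎

### B.2 Disparity and excess risk control

**Lemma 6.** *If $m\ge1$, every cut $c$ satisfies $\mathrm{Loss}_D(c)\le2\Phi_D(c)/m$.*

*Proof.* Since $|t(D)|\le\alpha$, the fairness violation is at most $\Phi_D(c)/m$. For the risk, put $b_i=1-c_i$ in group 1 and $b_i=c_i$ in group 0. Then
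$$\widehat{\mathrm{DD}}(c)=1-\sum_i\frac{b_i}{n_{A_i}},\qquad\widehat R(c)=\text{constant}+\sum_i\frac{Z_ib_i}{n_{A_i}}.$$
Let $\Psi(t)$ be the least risk over $c\in[0,1]^n$ with disparity $t\in[-1,1]$. It is attained by raising the $b_i$ to $1$ in increasing order of $Z_i$. Hence $\Psi$ is convex and piecewise linear, with slopes $-Z_i\in[-1,1]$, and $\widehat R(c)=\Psi(\widehat{\mathrm{DD}}(c))$ for every cut.

The rule $h_0$ minimises $\widehat R$ without constraints, so convexity gives $\widehat R_\alpha^*=\Psi(t(D))$. The excess risk of a cut is thus at most $|\widehat{\mathrm{DD}}(c)-t(D)|=\Phi_D(c)/m$. ∎

*Proof of the bound in Theorem 2.1.* Let $g=(\epsilon\wedge1)-\log2$. The loss is bounded, so we may assume that $g\ge2/n$. Then $\lambda\ge g/34\ge1/(17n)$.

The disparity of $c^{(r)}$ falls from $1$ to $-1$ in steps of size between $1/n$ and $1/m$. Hence some $r^*$ has $\Phi_D(c^{(r^*)})\le1$, and for all $r$,
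$$C_\pi|r-r^*|-1\le\Phi_D(c^{(r)})\le|r-r^*|+1 .$$
As in (3), the normalising constant is at least $e^{-\lambda}/(\lambda+1/n)$. Since $\sum_{j\ge1}je^{-aj}\le a^{-2}$ for $a>0$,
$$\mathbb E|r-r^*|\le\frac{2e^{2\lambda}(\lambda+1/n)}{(C_\pi\lambda)^2}\lesssim\frac1g .$$
Lemma 6 now gives $\mathbb E\,\mathrm{Loss}_D(c)\le2(1+\mathbb E|r-r^*|)/m\lesssim1/(ng)$. ∎

This also gives the upper bound in Theorem 2.2, since for $\epsilon<\log2$ one may reject everybody.

### B.3 Lower bound

Let $g=(\epsilon-\log2)_+$, and let $Q$ be order-preserving and $(\epsilon,\delta)$-JDP. Note that $e^\epsilon\le2e^g$. Fix a small $\zeta>0$.

**Step 1: The cohorts.** Let $n_1=\lfloor n/2\rfloor$, $n_0=n-n_1$ and $a_0=\lfloor(1/2-\alpha)n_0\rfloor/n_0$. A fixed fraction $a_0$ of group 0 has score $0$, and the rest has score $1$. Group 1 has distinct scores in $[1/2,1/2+\zeta]$, to be chosen below.

Let $c^\circ$ accept exactly the zero scores in group 0, and take the value $a_0+\alpha$ throughout group 1. Its disparity is $\alpha$, so $\widehat R^*_\alpha\le\widehat R(c^\circ)$.

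For an output $c$, let $r$ be the number rejected in group 1. Let $u$ be the fraction of group 0 on which $c\neq c^\circ$, and let $f=\widehat{\mathrm{DD}}(c)-\alpha$. The identity
$$\widehat R(c)+\tfrac12\widehat{\mathrm{DD}}(c)=\sum_i(2A_i-1)c_i(\tfrac12-Z_i)/n_{A_i}$$
gives $\widehat R(c)-\widehat R(c^\circ)\ge u/2-f/2-\zeta$. Put $r_0=n_1(1-a_0-\alpha)$, which lies in $[n_1/2,n_1/2+1]$. Then
$$\mathrm{Loss}_D(c)\ge f_++\frac{u-f}2-\zeta=\frac{u+|f|}{2}-\zeta\ge\frac{|r-r_0|}{2n_1}-\zeta.\tag{4}$$

**Step 2: Removing the dependence on score values.** We use Ramsey's theorem, as in Alon et al. (2019). For a set $S$ of $n_1$ scores, let $p_r(S)$ be the probability that exactly $r$ members of group 1 are rejected, when $S$ is assigned to their slots in uniformly random order.

Take an infinite increasing sequence in $[1/2,1/2+\zeta]$, and colour each of its $n_1$-subsets $S$ by the vector $(\lfloor p_r(S)/\zeta\rfloor)_r$. There is a subsequence $z_1<z_2<\cdots$ whose $n_1$-subsets all have the same colour. Let $S=\{z_2,z_4,\dots,z_{2n_1}\}$ and $p_r=p_r(S)$.

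**Step 3: Splitting a gap.** Fix $2\le r\le n_1-1$. Form $S'$ by changing the score $z_2$ to $z_{2r+1}$. Consider the event that the holder of $z_{2r}$ is rejected and the holder of $z_{2r+2}$ is accepted. It does not involve the changed individual.

By order preservation, this event has probability $p_r$ under $S$, and probability $p_{r-1}(S')+p_r(S')$ under $S'$. Applying JDP to each assignment of slots and averaging gives
$$p_{r-1}+p_r-2\zeta\le2e^gp_r+\delta .$$
Since $2e^g-1\le e^{2g}$, we obtain
$$p_{r-1}\le e^{2g}p_r+\delta',\qquad\text{where }\delta'=\delta+2\zeta.\tag{5}$$

**Step 4: Anti-concentration.** Let
$$\omega=\max\big\{1,\lfloor(4g)^{-1}\wedge(n_1/12)\rfloor\big\},\qquad I=\{r\in\mathbb Z:|r-r_0|<\omega\}.$$
As $n_1\ge12$, we have $\omega\le n_1/12$. The sets $I$ and $I+2\omega$ are disjoint, lie in $\{1,\dots,n_1-1\}$ and have at most $2\omega$ elements each. As $g\le1-\log2$, we have $e^{4g\omega}<4$. Also $4\omega^2\delta\le1/144$, so $4\omega^2\delta'\le1/8$ for small $\zeta$.

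Iterating (5) gives $p_r\le4(p_{r+2\omega}+2\omega\delta')$ for $r\in I$. Write $P=\sum_{r\in I}p_r$. Summing over $I$ gives $P\le4(1-P)+1/2$, so $P\le9/10$.

By (4), some assignment of $S$ has expected loss at least $\omega/(20n_1)-\zeta$. Letting $\zeta\to0$ and using $\omega\gtrsim n\wedge g^{-1}$ completes the proof of Theorem 2. ∎

## C A lemma on random branches

Consider a complete $k$-ary tree of depth $T\le n$. Each internal node carries a record, and its outgoing edges carry $k$ distinct labels. Choose a branch uniformly at random, and let $y_1,\dots,y_T$ be its labels.

Let $D^j$ be the cohort with the first $j$ records of the branch in slots $1,\dots,j$. Its other slots are empty for insertion neighbours, and hold a fixed record for replacement neighbours. Let $H(c)=|\{j\le T:c_j\ne y_j\}|$.

**Lemma 7.** *Let $0<\epsilon<\log k$. Put $g=\log k-\epsilon$ and $s=(e^{g/2}-1)/(k-1)\in(0,1)$. If $Q$ is $\epsilon$-JDP and $c\sim Q(\cdot\mid D^T)$, then*
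$$\mathbb E\,s^{H(c)}\le e^{-gT/2},$$
*where the expectation is over both the branch and the output.*

*Proof.* Let $G_j=\mathbb E\prod_{i\le j}s^{\mathbb 1\{c_i\ne y_i\}}$, where $c\sim Q(\cdot\mid D^j)$, so that $G_0=1$.

The cohort $D^j$ is determined by $y_1,\dots,y_{j-1}$. Given these labels and the output $c$, the label $y_j$ is therefore uniform on $k$ distinct values. The last factor thus has conditional mean at most $\{1+(k-1)s\}/k=e^{g/2}/k$.

Given $y_1,\dots,y_{j-1}$, the remaining product is a non-negative function of $c_{-j}$. By JDP, its mean under $D^j$ is at most $e^\epsilon$ times its mean under $D^{j-1}$. Hence $G_j\le e^{\epsilon+g/2}k^{-1}G_{j-1}=e^{-g/2}G_{j-1}$, and the lemma follows. ∎

## D Theoretical guarantee for Algorithm 2

### D.1 Privacy guarantee

Let $c_D(q)$ be the output for counts $q$. It satisfies (2) by transportation duality (Appendix F). Let $D,D'$ be $i$-neighbours with common part $D^-$.

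For the analysis, replace each score $x_{jy}$ by $x_{jy}-y\zeta^j$. For small enough $\zeta>0$, this makes the lexicographically first maximiser the unique maximiser, for all counts and all three cohorts.

The restriction of an optimal labelling is optimal for its own counts. Hence $c_D(q)_{-i}$ always equals $c_{D^-}(q^-)$ for some $q^-\in\mathcal Q_{n-1}$, and then $q\in\{q^-+e_y:y\in[K]\}$.

Conversely, fix any $q^-\in\mathcal Q_{n-1}$. Take prices that support $c_{D^-}(q^-)$, and give individual $i$ a best label $y$ at these prices. The extended labelling satisfies (2), so it is optimal for its counts. By uniqueness, it equals $c_D(q^-+e_y)$. It follows that
$$\min_yp(q^-+e_y)\le Q\big(c_{-i}=c_{D^-}(q^-)\mid D\big)\le K\max_yp(q^-+e_y).$$
The same bounds hold for $D'$. Since $\|e_y-e_{y'}\|_1\le2$, the ratio of the two probabilities is at most $Ke^{2\lambda}=e^\epsilon$. ∎

### D.2 Error control

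Let $F(\lambda)=\sum_{q\in\mathcal Q_n}e^{-\lambda\|q-q^*\|_1}$. By Jensen's inequality,
$$\mathbb E\|q-q^*\|_1\le\frac2\lambda\log\frac{F(\lambda/2)}{F(\lambda)}.$$
A vector in $\mathcal Q_n$ is determined by $K-1$ of its coordinates, so $F(\lambda/2)\le(1+4/\lambda)^{K-1}$.

The error never exceeds $2n$, so we may assume that $j=\lfloor1/\lambda\rfloor\le n$. Remove $j$ fixed units from $q^*$ and redistribute them in all possible ways. This gives
$$F(\lambda)\ge e^{-2}\binom{j+K-1}{K-1}\ge e^{-2}\Big(\frac{j+1}K\Big)^{K-1}.$$
Since $1+4/\lambda\le5(j+1)$, we have $F(\lambda/2)/F(\lambda)\le e^2(5K)^{K-1}\le(5K)^K$. This proves Theorem 3.1. ∎

### D.3 Lower bound

We build a $K$-ary tree of depth $n$ whose nodes correspond to non-empty open sets of prices. The root corresponds to $(0,1)^K$. At a node with set $O$, choose any $x\in O$ as the score vector, and give child $y$ the set
$$O_y=\{\tau\in O:x_y-\tau_y>x_{y'}-\tau_{y'}\text{ for all }y'\ne y\}.$$
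This set is open, and it contains $x-te_y$ for small $t>0$. Each branch therefore has prices $\tau'$ under which every $y_j$ is the unique best label for $x_j$.

Apply Lemma 7 with $k=K$ and $T=n$. By Jensen's inequality, $\mathbb EH(c)\ge gn/\{2\log(1/s)\}$.

Let $\tau$ support the output $c$, and let $\rho:[K]\to[K]$ rank the labels in non-decreasing order of $\tau'_y-\tau_y$. Suppose that $c_j=y'$ and $y_j=y$ with $y'\ne y$. Then
$$x_{jy'}-\tau_{y'}\ge x_{jy}-\tau_y\quad\text{and}\quad x_{jy}-\tau'_y>x_{jy'}-\tau'_{y'} .$$
Adding these gives $\tau'_{y'}-\tau_{y'}>\tau'_y-\tau_y$, so $\rho(c_j)\ge\rho(y_j)+1$. Writing $\bar q$ for the label counts of the branch, we obtain
$$H(c)\le\sum_j\{\rho(c_j)-\rho(y_j)\}\le K\|q(c)-\bar q\|_1.$$
The vector $\bar q$ is multinomial with mean $q^*$, so $\mathbb E\|\bar q-q^*\|_1\le\sqrt{Kn}$. Hence some branch gives a cohort with
$$\mathbb E\|q(c)-q^*\|_1\ge\frac{gn}{2K\log(1/s)}-\sqrt{Kn}.$$
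This proves Theorem 3.2. ∎

## E Theoretical guarantee for Algorithm 3

### E.1 Privacy guarantee and regret control

The bound $\mathcal R_n\le1$ is trivial, so assume that $L_k$ and $v$ are finite. Recall that $b=k-1$ and $b<\gamma<e^\epsilon<b+1$. Let $\rho=2K/(\gamma-b)>1$.

**Lemma 8.** *For every non-empty $V\subseteq\mathcal H$ and every $x\in\mathcal X$,*
$$1\le w(V)\le\frac{2\gamma}{\gamma-b}\rho^{L_k}\qquad\text{and}\qquad w(V)\le\sum_{y}w(V_{x,y})\le\gamma\,w(V).$$

*Proof.* Let $\beta=(b+\gamma)/2=b+K/\rho$. We first show that $N_t(V)\le\beta^t\rho^{L_k(V)}$. This is a Sauer-type bound, in the spirit of Moran et al. (2023).

The case $t=0$ is clear. For any $x$, at most $b$ of the non-empty sets $V_{x,y}$ have $L_k(V_{x,y})=L_k(V)$, since otherwise $V$ would shatter a deeper tree. The other non-empty sets have smaller dimension. By induction,
$$\sum_yN_t(V_{x,y})\le\beta^t\rho^{L_k(V)}(b+K/\rho)=\beta^{t+1}\rho^{L_k(V)}.$$
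Summing a geometric series gives the upper bound on $w(V)$. The term $t=0$ gives the lower bound.

Another induction on $t$ shows that $N_t(V\cup V')\le N_t(V)+N_t(V')$. Together with the definition of $N_{t+1}$, this gives
$$N_t(V)\le\sum_yN_t(V_{x,y})\le N_{t+1}(V).$$
Multiplying by $\gamma^{-t}$ and summing over $t$ proves the second claim. ∎

**Step 1: Privacy.** Let $D^-$ be $D$ with slot $i$ emptied. For a consistent $c$ on $D^-$, let $u(c)$ be its unnormalised weight, and let $u'(c)$ be the total weight of its extensions to $D$. By Lemma 8 and $\Delta$-stability,
$$e^{-\lambda\Delta}\le u'(c)/u(c)\le\gamma e^{\lambda\Delta}.$$
The ratio of the two normalising constants lies in the same interval. The two probabilities of $c$ thus differ by a factor of at most $\gamma e^{2\lambda\Delta}=e^\epsilon$.

**Step 2: Regret.** Let $\Phi^*$ be the minimum of $\Phi_D$ over consistent vectors. By Jensen's inequality,
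$$\lambda\{\mathbb E\Phi_D(c)-\Phi^*\}\le\log\frac{\sum_cw(V(c))}{\sum_cw(V(c))e^{-\lambda\{\Phi_D(c)-\Phi^*\}}}.$$
The denominator is at least $1$, and there are at most $(enK^2)^v$ consistent vectors (Appendix F). By Lemma 8,
$$\mathbb E\Phi_D(c)-\Phi^*\le\frac{4\Delta}{\epsilon-\log b}\Big\{v\log(enK^2)+L_k\log\rho+\log\frac{2\gamma}{\gamma-b}\Big\}.$$
Since $v\ge1$, this proves the upper bounds in Theorem 4. ∎

### E.2 Lower bound

Call a record $(x,0)$ an *observer* at $x$, and a record $(x,\mathbb 1\{\cdot\ne y\})$ a *claimant* of $y$ at $x$. By consistency, a claimant receives the same label as an observer at the same point. Observers play the role of the spy bidders of Hsu et al. (2014). In both constructions below, some rule has total cost zero.

**Step 1: The term $v$.** Take $J=v\wedge\lfloor n/2\rfloor$ points as in the definition of $v$, and draw $\sigma\in\{0,1\}^J$ uniformly. At each $x_j$, place one observer and one claimant of $y_j^{\sigma_j}$.

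Fix $\sigma_{-j}$, and let $\mu$ be the law of the label of observer $j$ when claimant $j$ is absent. By JDP, the expected cost of claimant $j$ is at least $e^{-\epsilon}\{1-\mu(y_j^{\sigma_j})\}$. Its average over $\sigma_j$ is at least $e^{-\epsilon}/2$. Hence
$$n\mathcal R_n(\mathcal H,\epsilon)\ge e^{-\epsilon}(v\wedge\lfloor n/2\rfloor)/2.\tag{6}$$

**Step 2: The term $L_k$.** Let $T=L_k\wedge\lfloor n/2\rfloor$, and let $a\in(0,1)$ be a constant depending only on $(K,\epsilon)$, chosen below. If $v>aT$, then (6) already gives $n\mathcal R_n\gtrsim T$. We may therefore assume that $1\le v\le aT$.

Take a shattered $k$-ary tree of depth $T$, and place observers at the points $x_1,\dots,x_T$ of a uniformly random branch. Since $\epsilon<\log k$, Lemma 7 applies, and we use its constants $g$ and $s$.

Next, add $B=\lfloor gT/(4\log k)\rfloor\le T/4$ claimants. Each independently picks a uniform $j\in[T]$ and claims $y_j$ at $x_j$. These insertions multiply the probability of any labelling of the observers by at most $e^{\epsilon B}\le e^{gT/4}$. On the enlarged cohort, we therefore have $\mathbb Es^{H(c)}\le e^{-gT/4}$. With $\xi=g/\{8\log(1/s)\}$, Markov's inequality gives
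$$\mathbb P\{H(c)\le\xi T\}\le e^{-gT/8}.\tag{7}$$

Fix the branch and a consistent labelling of the observers with $H>\xi T$. The total cost of the claimants under this labelling is binomial, with mean greater than $\xi B$. By Chernoff's bound, it is at most $\xi B/2$ with probability at most $e^{-\xi B/8}$. The probability that this happens for some such labelling is at most
$$(eTK^2/v)^ve^{-\xi B/8}\le\exp\{aT\log(eK^2/a)-\xi B/8\}.\tag{8}$$

Since $T\ge1/a$, we can choose $a$ so small that $B\ge gT/(8\log k)$ and both (7) and (8) are at most $1/4$. The cost then exceeds $\xi B/2$ with probability at least $1/2$. Hence $n\mathcal R_n\ge\xi B/4\gtrsim T$. Together with (6), this proves the lower bound in Theorem 4. ∎

## F Additional background

**Ramsey's theorem.** If the $j$-element subsets of an infinite set are coloured with finitely many colours, then there is an infinite subset whose $j$-element subsets all have the same colour.

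**Natarajan's lemma** (Haussler and Long, 1995)**.** A family of $K$-label rules with Natarajan dimension $v\ge1$ induces at most $(enK^2/v)^v$ labellings on any $n\ge v$ points. In particular, it induces at most $(enK^2)^v$ labellings for every $n\ge1$.

**Transportation duality.** A labelling $c$ maximises $\sum_ix_{i,c_i}$ among labellings with the same label counts if and only if it satisfies (2) for some $\tau\in\mathbb R^K$. This is complementary slackness for the transportation linear programme, whose vertices are integral.
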